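\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\WO}{W_{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent in Neural Networks as Sequential Learning\\ in a Data-Independent RKBS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shilton, Gupta, Rana and Venkatesh connected gradient descent at finite width to learning in reproducing kernel Banach space (RKBS) through a canonical norm, whose gradient at the back-propagation step is parallel to that step. Their norm is computed from the step it explains, and serves that step only. We show that it can be fixed before the data are seen. For all depths and widths, for a class of activations including tanh, logistic and softplus, and around almost every weight vector, there is a norm on functions in which the change in the network has exactly the Euclidean length of the weight-step, for every step in a ball. A second construction recovers the weight distance between any two networks in the ball. No Hilbert norm can do this once the first layer has two neurons. Within the ball, gradient descent is then exactly the sequential minimisation of a regularised worst-case risk, in one space shared by all data sets, losses and iterations. For the ordinary risk we prove that no data-independent regulariser is exact, and that, for scalar outputs and away from critical points, a single renorming by a factor $1+O(\eta)$ suffices at learning rate $\eta$.
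\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) \cite{Jac} turns the training of a very wide network into learning in a reproducing kernel Hilbert space (RKHS). That space is known before training begins, and distance in it is distance between weights. At finite width the network is not linear in its weights, and the description is only approximate.

Shilton et al.\ \cite{Shi23} sought an exact description in an RKBS. Their main theorem takes one sufficiently small back-propagation step and builds from it a feature norm that is canonical at that step. The norm depends on the training labels and must be rebuilt at every iteration. Moreover, as we explain in section~\ref{sec:bp}, the canonical property does not by itself make the step a minimiser of the regularised risk.

We construct norms that depend only on the architecture and a reference weight vector, and that are canonical for all steps in a ball at once (Theorem~\ref{th:main}). The idea is to normalise the differences between nearby networks and show that they lie on the boundary of a symmetric convex set, which becomes the unit ball. We prove that Banach geometry is necessary if the starting weights may vary as well (Theorem~\ref{th:hilbert}). We then obtain exact equivalences with unique minimisers, and show where dependence on the data cannot be avoided (Theorems~\ref{th:robust}--\ref{th:plain}). These results are local in weight space. For a single step of any size, with any activation, we determine exactly when a space fitted to the step exists, provided the loss is convex (Theorem~\ref{th:large}).

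\section{Related Work}

The closest work is \cite{Shi23}, from which we take the setting and the notion of a canonical norm. Its sequel \cite{Shi24} gives exact feature models for more general architectures and activations, and a representer theory for a gradient step. Higher-order approximations are studied in \cite{Bai}. Path kernels \cite{Dom,Bel} represent the trained network by a kernel that depends on the trajectory. Gradient flow is equivalent to a mirror flow for commuting parametrisations \cite{Li}, and Whittle et al.\ \cite{Whi} derive a geodesic regulariser for gradient flow from the training Jacobian. We treat finite steps, and our main construction uses no training data.

Banach and quasi-Banach spaces for deep networks are developed in \cite{Bar,Hee,Hig,Ong}, mainly to obtain representer theorems. Mirror descent within a given RKBS is analysed in \cite{Kum}. Benjamin et al.\ \cite{Ben} compare weight distance with $L^2$ distance between networks empirically. We know of no earlier function norm that recovers finite weight distances exactly for deep networks.

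Several of our tools have precedents. Lemma~\ref{lem:renorm} is a symmetric, Hilbert-space relative of Ghomi's theorem that strictly convex submanifolds lie on ovaloids \cite{Gho}. Independence of neurons is a standard route to identifiability \cite{Fef,Fuk}. The differential equation behind Theorem~\ref{th:hilbert} is John's ultrahyperbolic equation \cite{Joh}. The worst-case risk is a sup-convolution \cite{Las}, related to sharpness-aware training in \cite{Mol}; its link to explicit steps in Euclidean space is standard Moreau-envelope calculus. The kernel in Theorem~\ref{th:large} is a BFGS update \cite{Noc}.

\section{Notations}

All weights and biases are collected in a vector $W\in\R^P$, with Euclidean norm $|\cdot|$ and unit sphere $\Sigma$. The network is $f_W$, and we write $F(W)=f_W$ for the map from weights to functions. The symbol $\partial_v$ denotes differentiation in the weights in direction $v$. Unless another point is shown, derivatives of $F$ are taken at a reference point $\WO$. For an open ball $U$ about $\WO$ we put $\cF_U=\{f_W:W\in U\}$, and $tU$ is the concentric ball with $t$ times the radius. For scalar outputs, $K_{\rm NTK}(x,x')=\ip{\nabla_Wf_W(x)}{\nabla_Wf_W(x')}$ at $W=\WO$.

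\section{Background}

An RKBS on $\X$ is a Banach space of functions with continuous point evaluations \cite{Lin}. We take $\X=[-1,1]^n$ and fix an $L^2$ Sobolev space $\cH$ on $\X$ of integer order greater than $n/2$. It is an RKHS, and we scale its kernel so that $K_\cH(x,x)\le1$. Every equivalent norm on $\cH$ or $\cH^m$ defines a reflexive RKBS.

Norms on functions must be distinguished from norms on redundant features. Suppose that $f_\Delta=f_{\WO+\Delta}-f_{\WO}$ satisfies $\|f_\Delta\|_\infty\le L|\Delta|$. The feature $(\Delta,f_\Delta)$ determines $f_\Delta$ linearly, and its norm $\max\{|\Delta|,\|f_\Delta\|_\infty/L\}$ equals $|\Delta|$ for a trivial reason. Our norms see only the function, so they must respect every linear relation between networks.

\section{Setup and Assumptions}

We use the networks of \cite{Shi23}, with depth $D$, widths $H^{[0]},\dots,H^{[D-1]}=m$ and constants $\alpha^{[j]}>0$:
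\[
x^{[0]}=x,\qquad
x^{[j+1]}=\tau^{[j]}\Big(\tfrac{1}{\sqrt{H^{[j]}}}W^{[j]\rm T}x^{[j]}+\alpha^{[j]}b^{[j]}\Big),\qquad
f_W(x)=x^{[D]}.
\]
All layers are trained, and the output layer has an activation too. The empirical risk is $R(f)=\sum_kE(x^{\{k\}},y^{\{k\}},f(x^{\{k\}}))$, and $R(W)$ means $R(f_W)$. We assume:
\begin{enumerate}
\item Error function: $E$ is $C^1$ in its third argument.
\item Activations: each $\tau=\tau^{[j]}$ is real-analytic on $\R$ and \emph{non-holonomic}. This means that an identity $p_{-1}+\sum_{l=0}^kp_l\tau^{(l)}=0$ with polynomial coefficients forces every coefficient to vanish.
\end{enumerate}
The second assumption holds for tanh, logistic, softplus and SiLU. In each case $\tau'$ extends meromorphically with infinitely many poles, whereas a solution of such an equation continues analytically along every path avoiding the zeros of the leading coefficient.

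\subsection{Back-Propagation Training}\label{sec:bp}

An iteration with learning rate $\eta$ takes $W$ to $W^+=W-\eta\nabla R(W)$. Theorem~1 of \cite{Shi23} assumes that the step $\Delta^+=W^+-W$ is small and is balanced across layers. It then tunes a feature map $\Psi$, using $\Delta^+$, so that
\begin{equation}\label{eq:canon}
\nabla_\Delta\|\Psi(\Delta)\|=\nu\Delta\quad\text{at }\Delta=\Delta^+,\text{ for some }\nu>0 .
\end{equation}
We ask for this at all steps and all starting points, in a norm on functions.

\begin{definition}
A norm is \emph{canonical on $U$} if, for each $W\in U$, the function $V\mapsto\|f_V-f_W\|$ is continuous on $U$ and is differentiable at each $V\ne W$, with gradient a positive multiple of $V-W$.
\end{definition}

It is inferred in \cite{Shi23} from \eqref{eq:canon} that $\Delta^+$ minimises $\lambda\|\Psi(\Delta)\|+R(W+\Delta)$ for $\lambda=1/(\eta\nu)$. However, the gradient of this objective at $\Delta^+$ is $\nabla R(W^+)-\nabla R(W)$, which is in general not zero. An exact equivalence needs a further argument, which we give in section~\ref{sec:equiv}.

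\section{Analysis of the Training Sequence}

\subsection{Contribution 1: Canonical Norms Fixed Before the Data}

Number the neurons $1,\dots,M$, layer by layer. Let $\tau_i$ be the activation of neuron $i$, and let $z_i$ be its pre-activation as a function of $x$. Let $\cA_i$ be the real algebra generated by $1$, the coordinates of $x$, and the functions $\tau_{i'}^{(l)}(z_{i'})$ with $i'<i$ and $l\ge0$.

\begin{definition}
A weight vector is \emph{regular} if none of its entries is zero and, for every $i$, the functions $1,\tau_i(z_i),\tau_i'(z_i),\dots$ are linearly independent over $\cA_i$.
\end{definition}

\begin{lemma}\label{lem:regular}
Lebesgue-almost every weight vector is regular.
\end{lemma}

In particular, the Gaussian initialisation of \cite{Shi23} is regular with probability one. The lemma is proved in appendix~\ref{app:regular}, and our main result in appendix~\ref{app:norm}.

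\begin{theorem}\label{th:main}
Let $\WO$ be regular. There are an open ball $U$ about $\WO$, a constant $\kappa>0$ and norms as follows, all depending only on the architecture and $\WO$.
\begin{enumerate}
\item[(a)] There is an equivalent norm on $\cH^m$ such that
\[
\|f_V-f_{\WO}\|=|V-\WO|\qquad\text{for all }V\in U .
\]
\item[(b)] There are equivalent norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(m)}$ on $\cH$ such that the convex regulariser
\[
\Omega(g)=\sum_{i=1}^m\frac{\|g_i\|_{(i)}^2}{1-\kappa\|g_i\|_{(i)}^2}
\]
(equal to $+\infty$ if a denominator is not positive) satisfies
\begin{equation}\label{eq:omega}
\Omega(f_V-f_W)=|V-W|^2\qquad\text{for all }V,W\in U .
\end{equation}
\end{enumerate}
For $m=1$ we call the space in (b) $\cB$. Its norm is canonical on $U$, since
\begin{equation}\label{eq:twopoint}
\|f_V-f_W\|_\cB=\frac{|V-W|}{\sqrt{1+\kappa|V-W|^2}} .
\end{equation}
\end{theorem}

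Some comments on the statement:
\begin{itemize}
\item Part (a) gives \eqref{eq:canon} for every non-zero step from $\WO$ in the ball, with $\Psi(\Delta)=f_\Delta$ and $\nu=1/|\Delta|$. No balance between layers is needed.
\item The radius must be finite when a hidden layer has two neurons, because exchanging them changes the weights but not the function. Our radius comes from compactness, and we do not estimate it.
\item Analyticity and boundedness of the activation are not enough. For $f_W(x)=\operatorname{erf}(wx+b)$ we have $\partial_b^2F=-2\partial_{v}F$ with $v=\WO$. Part (a) would imply $\|\partial_uF\|=|u|$ for all $u$. A bias step $r>0$ would then have norm $r-br^2+O(r^3)$, which contradicts (a) whenever $b\ne0$.
\end{itemize}

\subsection{Contribution 2: Necessity of Banach Geometry}

The space $\cB$ is isomorphic to a Hilbert space, but its norm cannot be replaced by a Hilbert norm.

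\begin{theorem}\label{th:hilbert}
If $H^{[0]}\ge2$, then for no ball $U$ is there an RKHS that contains the differences of networks in $\cF_U$ and whose norm is canonical on $U$.
\end{theorem}

The proof is in appendix~\ref{app:hilbert}. The obstruction is a second-order linear equation satisfied by $F$, which is compatible with a rotation-invariant Hilbert distance only if $F$ is affine.

\subsection{Contribution 3: Exact Equivalence with Regularised Learning}\label{sec:equiv}

In this subsection $\WO$, $U$, $\kappa$ and $\Omega$ are as in Theorem~\ref{th:main}. Proofs are in appendix~\ref{app:equiv}. Define the worst-case risk
\[
\widehat R_\eta(f)=\sup_{g\in\cF_U}\Big\{R(g)-\frac1{2\eta}\Omega(g-f)\Big\}.
\]
This expression involves only functions. By \eqref{eq:omega} we have $0\le\widehat R_\eta-R\le\frac\eta2\sup_U|\nabla R|^2$ on $\cF_U$.

\begin{theorem}\label{th:robust}
Take any training set, error function and $\eta>0$ for which $\nabla R$ is $(1/\eta)$-Lipschitz on $U$. Whenever $W,W^+\in U$,
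\[
f_{W^+}=\operatorname*{argmin}_{f\in\cF_U}\Big\{\frac1{2\eta}\Omega(f-f_W)+\widehat R_\eta(f)\Big\},
\]
and the minimiser is unique. If $\widehat R_\eta$ is replaced by $R$, every minimiser $f_V$ is instead an implicit step, $V=W-\eta\nabla R(V)$.
\end{theorem}

The mini-batch and learning rate may change between iterations while the space stays the same. For longer runs, let $\mathbb G$ be the union of the balls $\frac12U$ over all regular centres. It is open and has full measure. A compact subset of $\mathbb G$ is covered by finitely many of these balls. One finite list of regularisers, fixed before the data, therefore serves all steps from that subset that are shorter than the smallest of their radii.

The use of $\widehat R_\eta$ in place of $R$ is not an artefact of the proof. With the ordinary risk, no regulariser can be exact unless it sees the labels.

\begin{theorem}\label{th:nogo}
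Let $m=1$ and let $E$ be the squared error. There are $P+1$ inputs such that, for every sufficiently small $\eta>0$, two labellings of them have risks $R_\pm$ and steps $\Delta_\pm=-\eta\nabla R_\pm(\WO)$ with
\[
R_+(\WO+\Delta_-)<R_+(\WO+\Delta_+),\qquad R_-(\WO+\Delta_+)<R_-(\WO+\Delta_-).
\]
Hence there is no real function $\Lambda$, on a set containing both steps, such that each $\Delta_\pm$ minimises $\lambda_\pm\Lambda(\Delta)+R_\pm(\WO+\Delta)$ for some $\lambda_\pm\ge0$.
\end{theorem}

The required dependence on the data is nevertheless small, and it need not vary with the iteration.

\begin{theorem}\label{th:plain}
Let $m=1$, and suppose that $R$ is smooth and has no critical point in $\overline U$. There are $C,\eta_0>0$ such that for each $0<\eta\le\eta_0$ there is a norm with
\[
(1-C\eta)\|g\|_\cB\le\|g\|_\eta\le(1+C\eta)\|g\|_\cB\qquad(g\in\cH)
\]
and the following property. Whenever $W,W^+\in U$, the network $f_{W^+}$ is the unique minimiser over $\cF_U$ of
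\[
\lambda_W\,\frac{\|f-f_W\|_\eta^2}{1-\kappa\|f-f_W\|_\eta^2}+R(f),
\]
for a trade-off coefficient satisfying $|2\eta\lambda_W-1|\le C\eta$.
\end{theorem}

This is an equivalence of the form sought in \cite{Shi23}. A single norm now serves every initialisation in $U$, and at least order $1/\eta$ consecutive iterations from $\WO$.

\subsection{Contribution 4: Single Steps of Any Size}

If the space may be fitted to one step, as in \cite{Shi23}, then neither the assumption on activations nor regularity is needed. We state the result for $m=1$; vector outputs can be read as scalar functions on $\X\times\{1,\dots,m\}$. Suppose that $W^+$ is defined, and put
\[
g=f_{W^+}-f_W,\qquad \pi(u)=-\frac{d}{dt}R(f_{W^+}+tu)\Big|_{t=0}.
\]
The functional $\pi$ is a linear combination of evaluations at the training inputs. The condition $\pi(g)>0$ says that the step has not overshot along its own direction in function space.

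\begin{theorem}\label{th:large}
Let the activations be arbitrary, let $E$ be convex in its third argument, and let $g\ne0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\pi(g)>0$.
\item[(ii)] The function $g$ minimises $h(\|u\|)+R(f_W+u)$ over some RKBS, for some $h$ with $h'>0$ on $(0,\infty)$.
\item[(iii)] Every RKHS $\cH_0$ on $\X$ is contained in an RKHS over which $g$ is the unique minimiser of $\frac1{2\eta}\|u\|^2+R(f_W+u)$.
\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:equiv}. If the training outputs are differentiable at $W$, then $\pi(g)=\eta|\nabla R(W)|^2+o(\eta)$. So (i) holds for all small steps from such a point unless it is critical, and this includes ReLU networks.

\section{Application - Rademacher Complexity}

Uniform convergence bounds require a class chosen independently of the sample, and balls in $\cB$ have this property. For a class $\mathcal G$, let $\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1N\sum_{k=1}^N\epsilon_kg(x_k)|$, with i.i.d.\ inputs $x_k$ and independent random signs $\epsilon_k$. The following corollary, proved in appendix~\ref{app:norm}, shows that exactness need cost almost nothing in capacity compared with the NTK.

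\begin{corollary}\label{cor:rad}
Let $m=1$ and $\varepsilon>0$. In Theorem~\ref{th:main} one can choose $U$ and $\cB$ so that the NTK space of every $W\in U$ is an isometric subspace of $\cB$, and
\[
\mathcal R_N\big(\{g:\|g\|_\cB\le1\}\big)\le\sqrt{\frac{(1+\varepsilon)\,\mathbb E K_{\rm NTK}(x,x)+\varepsilon}{N}} .
\]
Consider all runs of $T$ iterations from $\WO$, on any data, that stay in $U$ and have gradients of length at most $G$. The resulting changes in the network form a class of complexity at most $\eta TG$ times this bound.
\end{corollary}

\section{Conclusions and Future Directions}

Near almost every weight vector, the Euclidean geometry of weight space is reproduced exactly in an RKBS that does not depend on the data, and in general in no RKHS. Gradient descent there is regularised learning with a worst-case risk. With the ordinary risk the regulariser must depend on the labels, and for scalar outputs away from critical points a change of order $\eta$ is enough.

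It remains open how the radius of $U$ depends on width and depth, and whether one norm can replace the finite list on a large compact set. Data-independent norms for linear output layers and for ReLU are also outside our results. For ReLU, the rescaling symmetry would first have to be factored out.

\appendix

\section{Regular Weights}\label{app:regular}

All functions of $x$ in this section are real-analytic on $\R^n$. An identity on $\X$ therefore holds on $\R^n$, and a product of non-zero functions is non-zero.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\cA_{i,k}$ be the span of the products of at most $k$ generators of $\cA_i$ with $l\le k$. These spaces are finite-dimensional and exhaust $\cA_i$. Say that condition $(i,k)$ holds if $1,\tau_i(z_i),\dots,\tau_i^{(k)}(z_i)$ satisfy no non-trivial relation with coefficients in $\cA_{i,k}$. This involves only the parameters of neurons $1,\dots,i$. It is a Borel condition, since it compares the ranks of two Gram matrices that are continuous in $W$.

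Fix parameters of neurons $1,\dots,i-1$ that satisfy all their conditions. By induction and Fubini's theorem, it suffices to prove $(i,k)$ for almost every parameter vector $\omega$ of neuron $i$. Take a basis $(a_s)$ of $\cA_{i,k}$; this space does not depend on $\omega$. The Gram determinant in $L^2(\X)$ of the functions
\begin{equation}\label{eq:family}
a_s,\qquad a_s\,\tau_i^{(l)}(z_i)\quad(0\le l\le k)
\end{equation}
is real-analytic in $\omega$. So it is enough to find one $\omega$ at which they are independent.

Let $\zeta$ be one of the inputs to neuron $i$. It is either a coordinate of $x$ or the output of an earlier neuron, and so is not constant. Choose $x_0$ with $w=\nabla\zeta(x_0)\ne0$. For each $t>0$ there is an $\omega$ with $z_i=t(\zeta-\zeta(x_0))$, and then $z_i(x_0+y/t)\to\ip wy$ as $t\to\infty$.

Choose the basis adapted to the filtration of $\cA_{i,k}$ by order of vanishing at $x_0$. The lowest non-zero homogeneous Taylor terms $P_s$ of the $a_s$, of degrees $d_s$, are then linearly independent, and $t^{d_s}a_s(x_0+y/t)\to P_s(y)$. After this substitution and rescaling, the functions \eqref{eq:family} converge pointwise to
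\[
P_s(y),\qquad P_s(y)\,\tau_i^{(l)}(\ip wy).
\]
These limits are independent. Indeed, a relation between them has the form $Q_{-1}(y)+\sum_lQ_l(y)\tau_i^{(l)}(\ip wy)=0$, where each $Q_l$ is a combination of the $P_s$. On a line parallel to $w$ this is an equation for $\tau_i$ with polynomial coefficients. Hence every $Q_l$ vanishes on every such line, and the relation is trivial.

Independence of finitely many functions is witnessed by a non-zero determinant of point values. It therefore holds for \eqref{eq:family} when $t$ is large.
\end{proof}

\begin{lemma}\label{lem:symbol}
Let $m=1$, let $\WO$ be regular, and let $z=z_M$ be the output pre-activation.
\begin{enumerate}
\item[(a)] The map $v\mapsto\partial_vz$ is injective.
\item[(b)] Let $\mathcal V$ be the span of the derivatives of $F$ of orders $1$ to $5$. For $1\le k\le5$ there is a linear map $\sigma_k:\mathcal V\to\cA_M$ that vanishes on derivatives of order less than $k$ and satisfies
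\[
\sigma_k(\partial_{v_1}\cdots\partial_{v_k}F)=\partial_{v_1}z\cdots\partial_{v_k}z .
\]
\item[(c)] For $\theta\in\Sigma$, the map $L_\theta(u,v,s)=\partial_uF+\partial_\theta\partial_vF+s\,\partial_\theta^3F$ is injective on $\R^P\times\R^P\times\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule, every weight derivative of $z_i$ lies in $\cA_i$.

(a) We show by induction on the layer that $\partial_vz_i=0$ forces $v$ to vanish on the parameters of neuron $i$ and of all earlier layers. In the first layer this is the independence of $1,x_1,\dots,x_n$. In a layer $j>0$, write $w_{i'}$ for the incoming weights of neuron $i$, and $\dot w_{i'},\dot b$ for the entries of $v$ belonging to it. Then
\[
\partial_vz_i=\alpha^{[j]}\dot b+\frac1{\sqrt{H^{[j]}}}\sum_{i'}\big(\dot w_{i'}\,\tau_{i'}(z_{i'})+w_{i'}\,\partial_vz_{i'}\,\tau_{i'}'(z_{i'})\big),
\]
where $i'$ runs over layer $j-1$. For the largest $i'$, all the other summands lie in $\cA_{i'}$. Regularity gives $\dot w_{i'}=0$ and $\partial_vz_{i'}=0$. Repeating this downwards gives the same for every $i'$, and then $\dot b=0$. Now apply the induction hypothesis to each $i'$.

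(b) The chain rule gives
\[
\partial_{v_1}\cdots\partial_{v_k}F=\tau_M^{(k)}(z)\,\partial_{v_1}z\cdots\partial_{v_k}z+\sum_{1\le l<k}a_l\,\tau_M^{(l)}(z),\qquad a_l\in\cA_M .
\]
Let $\sigma_k$ take the coefficient of $\tau_M^{(k)}(z)$. This is well defined by regularity.

(c) Suppose $L_\theta(u,v,s)=0$. Applying $\sigma_3$ gives $s(\partial_\theta z)^3=0$, so $s=0$ by (a). Next $\sigma_2$ gives $\partial_\theta z\,\partial_vz=0$, so $v=0$. Finally $\sigma_1$ gives $u=0$.
\end{proof}

\section{Construction of the Canonical Norms}\label{app:norm}

\subsection{Preliminary: A Renorming Lemma}

\begin{lemma}\label{lem:renorm}
Let $S(\theta,p)$ be a smooth map into a Hilbert space with norm $\|\cdot\|_*$, defined for $\theta\in\Sigma$ and $p$ near $0\in\R^d$. Assume that $\|S(\theta,0)\|_*<1$, and that $S\circ\iota=-S$, where $\iota(\theta,p)=(-\theta,\pm p)$ for a fixed sign. Assume also that there are bounded linear functionals $\ell_\theta$, continuous in $\theta$, such that for each $\theta$:
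\begin{enumerate}
\item[(i)] $\ell_\theta S(\vartheta,0)=\ip\theta\vartheta$ for all $\vartheta\in\Sigma$;
\item[(ii)] $(\theta,0)$ is a critical point of $\ell_\theta S$, with negative definite Hessian;
\item[(iii)] at $(\theta,0)$, the vector $S$ and its first partial derivatives in local coordinates are linearly independent.
\end{enumerate}
Then for every sufficiently small $\beta>0$ there are $\delta,C>0$ with the following property. For each $\iota$-invariant function $a$ on $\cM_\beta=\Sigma\times\{|p|\le\beta\}$ with $\|a-1\|_{C^2}\le\delta$, there is an equivalent norm $\|\cdot\|_a\ge\|\cdot\|_*$ such that
\[
\|S(\xi)\|_a=a(\xi)\quad(\xi\in\cM_\beta),\qquad
\big|\|g\|_a-\|g\|_1\big|\le C\|a-1\|_{C^2}\|g\|_1 .
\]
Here $\|\cdot\|_1$ is the norm for the constant function $a=1$.
\end{lemma}

\begin{proof}
By compactness, the independence in (iii) persists on $\cM_\beta$ for small $\beta$. For $\xi=(\theta,p)$, let $\ell_\xi$ be the functional nearest to $\ell_\theta$ with $\ell_\xi S(\xi)=1$ and $\ell_\xi\circ dS_\xi=0$. It is continuous in $\xi$, and equals $\ell_\theta$ at $p=0$. We claim that for some $\beta,\gamma>0$,
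\begin{equation}\label{eq:support}
1-\ell_\xi S(\xi')\ge\gamma\,\mathrm{dist}(\xi,\xi')^2\qquad(\xi,\xi'\in\cM_\beta),
\end{equation}
where dist is the product Riemannian distance.

Otherwise, take violating pairs $\xi_j,\xi_j'$ for $\beta=\gamma=1/j$. Along a subsequence they converge to $(\theta,0)$ and $(\theta',0)$. By (i) we have $1-\ip\theta{\theta'}\le0$, so $\theta'=\theta$. By (ii), the Hessian of $\ell_\theta S$ is uniformly negative definite on a small closed coordinate ball about $(\theta,0)$. The functions $\ell_{\xi_j}S$ converge to $\ell_\theta S$ in $C^2$ there, so their Hessians are uniformly negative definite for large $j$. Each has value $1$ and zero gradient at $\xi_j$. Taylor's theorem now gives \eqref{eq:support} for these pairs with a constant independent of $j$, a contradiction.

Shrink $\beta$ so that $\|S\|_*<1$ on $\cM_\beta$. Let $\ell^a_\xi$ be the functional nearest to $\ell_\xi$ with $\ell^a_\xi S(\xi)=a(\xi)$ and $\ell^a_\xi\circ dS_\xi=da_\xi$. Then $\|\ell_\xi^a-\ell_\xi\|\le C\|a-1\|_{C^2}$, uniformly in $\xi$. The function $a-1-(\ell_\xi^a-\ell_\xi)S$ has zero value and gradient at $\xi$, and its $C^2$ norm is $O(\delta)$. Taylor's theorem along a geodesic bounds it at $\xi'$ by $O(\delta)\,\mathrm{dist}(\xi,\xi')^2$. Adding it to \eqref{eq:support} shows that, for small $\delta$, we have $\ell_\xi^aS\le a$ on $\cM_\beta$, with equality at $\xi$. The symmetry $\iota$ improves this to $|\ell_\xi^aS|\le a$.

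For small $\delta$ we also have $\|S\|_*\le a$. Therefore
\[
\|g\|_a=\max\Big\{\|g\|_*,\ \sup_{\xi\in\cM_\beta}|\ell^a_\xi g|\Big\}
\]
has all the stated properties.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We take $m=1$ until the last step.

\emph{The ambient norm.} Fix $\varepsilon>0$, and let $\|\cdot\|_*$ be the norm of the RKHS with kernel
\[
K_*=(1+\varepsilon)K_{\rm NTK}+\varepsilon K_\cH .
\]
The RKHS of a sum of kernels is the sum of their spaces, and its squared norm is the least sum of squared norms over all decompositions \cite{Aro}. The NTK space $\{\partial_vF\}$ is a finite-dimensional subspace of $\cH$. Hence $\|\cdot\|_*$ is an equivalent Hilbert norm on $\cH$, and $\|\partial_\theta F\|_*\le(1+\varepsilon)^{-1/2}<1$ for $\theta\in\Sigma$.

The network extends holomorphically to a complex neighbourhood of $\X\times\{\WO\}$. By Cauchy's estimates, $F$ is therefore analytic near $\WO$ as a map into $\cH$.

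\emph{Supporting functionals.} By Lemma~\ref{lem:symbol}(c), there is a functional $\ell^1_\theta$ with $\ell^1_\theta L_\theta(u,v,s)=\ip\theta u$. We take the one of least norm, which is continuous in $\theta$. With $\Pi$ the orthogonal projection onto $\mathcal V$, put
\[
\ell^k_\theta(g)=\frac{\int_\X\sigma_k(\Pi g)\,\partial_\theta z\,dx}{\int_\X(\partial_\theta z)^{k+1}\,dx},\qquad k=3,5 .
\]
The denominators are positive. The functional $\ell^k_\theta$ is continuous in $\theta$, vanishes on derivatives of orders $1,\dots,k-1$, and equals $1$ on $\partial_\theta^kF$. The key point is that
\[
\ell^3_\theta(\partial_\theta\partial_v^2F)=\frac{\int_\X(\partial_\theta z)^2(\partial_vz)^2\,dx}{\int_\X(\partial_\theta z)^4\,dx}\ge\gamma|v|^2
\]
for some $\gamma>0$ independent of $\theta$ and $v$, by Lemma~\ref{lem:symbol}(a) and compactness.

For constants $\kappa,B>0$ to be chosen, let $\ell_\theta=\ell^1_\theta-12\kappa\,\ell^3_\theta-B\,\ell^5_\theta$. Then
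\begin{gather}
\ell_\theta(\partial_uF)=\ip\theta u,\qquad \ell_\theta(\partial_\theta\partial_vF)=0,\qquad \ell_\theta(\partial_\theta^3F)=-12\kappa,\label{eq:first}\\
|\ell_\theta(\partial_u\partial_vF)|\le C_0|u||v|,\qquad \ell_\theta(\partial_\theta\partial_v^2F)\le(C_0-12\kappa\gamma)|v|^2,\label{eq:second}
\end{gather}
where $C_0$ comes from $\ell^1_\theta$ alone and is independent of $\theta,\kappa,B$. Fix $\kappa$ with $12\kappa\gamma\ge2C_0^2+C_0+1$.

\emph{Part (a).} Let
\[
S(\theta,r)=\frac{F(\WO+r\theta)-F(\WO)}r=\partial_\theta F+\frac r2\partial_\theta^2F+\frac{r^2}6\partial_\theta^3F+\cdots .
\]
This is smooth, and $S(-\theta,-r)=-S(\theta,r)$. Condition (i) of Lemma~\ref{lem:renorm} follows from \eqref{eq:first}, and (iii) from Lemma~\ref{lem:symbol}(c). By \eqref{eq:first}, $(\theta,0)$ is a critical point of $\ell_\theta S$. The Hessian on a tangent vector $(u,s)$ with $u\perp\theta$ is $-|u|^2-4\kappa s^2$, so (ii) holds. The lemma with $a=1$ gives $\|S\|=1$ for small $|r|$, which is (a).

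\emph{Part (b).} We describe a pair of weight vectors by its direction $\theta$, its midpoint $c$ and its squared distance $q$. Define
\[
S(\theta,c,q)=\sqrt{1+\kappa q}\;\sum_{l\ge0}\frac{q^l}{4^l(2l+1)!}\,\partial_\theta^{2l+1}F(c).
\]
This is smooth for $p=(c-\WO,q)$ near $0$, including negative $q$, and it is odd in $\theta$. Taylor's formula gives
\begin{equation}\label{eq:secant}
F\big(c+\tfrac r2\theta\big)-F\big(c-\tfrac r2\theta\big)=\frac r{\sqrt{1+\kappa r^2}}\,S(\theta,c,r^2).
\end{equation}
With all derivatives taken at $c$,
\[
S=\partial_\theta F+q\Big(\frac\kappa2\partial_\theta F+\frac1{24}\partial_\theta^3F\Big)
+q^2\Big(-\frac{\kappa^2}8\partial_\theta F+\frac\kappa{48}\partial_\theta^3F+\frac1{1920}\partial_\theta^5F\Big)+O(q^3).
\]
At $(\theta,\WO,0)$ we have $S=\partial_\theta F$. The derivative along a tangent vector $(u,v,s)$ with $u\perp\theta$ is
\[
\partial_uF+\partial_\theta\partial_vF+s\Big(\frac\kappa2\partial_\theta F+\frac1{24}\partial_\theta^3F\Big).
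\]
So (iii) follows from Lemma~\ref{lem:symbol}(c). By \eqref{eq:first}, condition (i) holds and $\ell_\theta$ annihilates this derivative. The Hessian of $\ell_\theta S$ is
\[
-|u|^2+2\ell_\theta(\partial_u\partial_vF)+\ell_\theta(\partial_\theta\partial_v^2F)+2s\,\chi_\theta(u,v)+\Big(\psi_\theta-\frac B{960}\Big)s^2 .
\]
The linear form $\chi_\theta$ and the number $\psi_\theta$ involve only derivatives of $F$ of order at most $4$. They are thus independent of $B$ and bounded in $\theta$. By \eqref{eq:second} and $2C_0|u||v|\le\frac12|u|^2+2C_0^2|v|^2$, the first three terms sum to at most $-\frac12|u|^2-|v|^2$. For large $B$ the Hessian is therefore negative definite for every $\theta$, which is (ii).

Let $\|\cdot\|_\cB$ be the norm given by Lemma~\ref{lem:renorm} with $a=1$, taking $\beta\le1/(2\kappa)$. Choose the radius $\rho$ of $U$ small enough for part (a), and with $\rho^2+16\rho^4\le\beta^2$. Every pair in $U$ then has $|p|\le\beta$, so \eqref{eq:secant} gives \eqref{eq:twopoint}. Solving for $|V-W|^2$ gives \eqref{eq:omega}.

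\emph{Several outputs.} The hidden layers together with output neuron $i$ form a scalar network. Its weights are regular, because deleting the other outputs only shrinks the relevant algebra. The argument above works for any inner product on the parameters and for all sufficiently large $\kappa$. Apply it with a common $\kappa$ and with
\[
|v|_i^2=\tfrac1m|v_{\rm hidden}|^2+|v_{{\rm output}\ i}|^2 .
\]
Since $\sum_i|v|_i^2=|v|^2$, summing \eqref{eq:omega} over $i$ proves (b). The $\ell^2$ sum of the $m$ scalar norms from part (a) proves (a). \qed

\begin{proof}[Proof of Corollary~\ref{cor:rad}]
Letting $V\to W$ in \eqref{eq:twopoint} gives $\|\partial_vF(W)\|_\cB=|v|$. So $v\mapsto\partial_vF(W)$ is injective, and $|v|$ is also the norm of $\partial_vF(W)$ in the NTK space of $W$. Since $\|\cdot\|_\cB\ge\|\cdot\|_*$, the complexity of the unit ball is at most
\[
\frac1N\,\mathbb E\Big\|\sum_k\epsilon_kK_*(x_k,\cdot)\Big\|_*\le\sqrt{\frac{\mathbb E K_*(x,x)}N},
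\]
by Jensen's inequality. A run as described moves the weights by at most $\eta TG$. By \eqref{eq:twopoint}, the change in the network has $\cB$-norm at most $\eta TG$.
\end{proof}

\section{The Obstruction in Hilbert Space}\label{app:hilbert}

\begin{proof}[Proof of Theorem~\ref{th:hilbert}]
Suppose such an RKHS exists, and let $U$ have centre $\WO$ and radius $\rho$.

We first show that the norm depends only on weight distance. By the canonical property, $\|f_V-f_W\|$ has a constant value $h_W(r)$ on each sphere $|V-W|=r$ contained in $U$. Let $0<r<\rho/4$ and $W,W'\in\frac14U$ with $|W-W'|\le2r$. Choose $V$ at distance $r$ from both. Then $h_W(r)=h_V(r)=h_{W'}(r)$. Chaining such pairs shows that $h_W(r)$ is independent of $W\in\frac14U$. With $G(V)=f_V-f_{\WO}$ we obtain
\[
\|G(V)-G(W)\|^2=\Gamma(|V-W|^2)\qquad(V,W\in\tfrac18U),
\]
where $\Gamma$ is continuous and $\Gamma(0)=0$. In particular, $G$ is continuous into the RKHS.

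Take two first-layer neurons, with biases $b,b'$ and weights $w,w'$ from the input $x_1$. For the constant $\mu=1/(\alpha^{[0]}\sqrt{H^{[0]}})$ we have $\partial_wf=\mu x_1\partial_bf$ and $\partial_{w'}f=\mu x_1\partial_{b'}f$ at all weights. Hence
\[
Jf_V(x)=0,\qquad J=\partial_w\partial_{b'}-\partial_{w'}\partial_b .
\]
For a test function $\phi$ on $\frac18U$, the Bochner integral $\int G(V)\,J\phi(V)\,dV$ thus vanishes at every $x$, and so is zero. Consequently, for each $W\in\frac18U$, the operator $J$ annihilates the following function of $V$ in the sense of distributions:
\[
\Gamma(|V-W|^2)-\Gamma(|V-\WO|^2)=\|G(W)\|^2-2\ip{G(V)}{G(W)} .
\]

The distribution $Z=J[\Gamma(|v|^2)]$ is therefore invariant under small translations near $v=0$, so it is constant there. Exchanging $(w,b)$ with $(w',b')$ preserves $|v|$ and reverses the sign of $J$, so the constant is zero. Away from the origin $v\mapsto|v|^2$ is a submersion, and the chain rule for distributions gives
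\[
Z=4\,(v_wv_{b'}-v_{w'}v_b)\,\Gamma''(|v|^2).
\]
The factor in brackets is non-zero somewhere on every sphere. Thus $\Gamma''=0$ on some interval $(0,t_0)$, and $\Gamma(t)=Ct$ there.

Near $\WO$, then, $G$ multiplies all distances by $\sqrt C$. By the parallelogram law it preserves midpoints, so it is affine. Varying an output bias shows that $\tau^{[D-1]}$ is affine on an interval, which contradicts our assumption on activations.
\end{proof}

\section{Equivalence with Regularised Learning}\label{app:equiv}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
By \eqref{eq:omega}, $F$ is injective on $U$ and the objective at $f_V$ is
\[
\frac{|V-W|^2}{2\eta}+\sup_{V'\in U}\Big\{R(V')-\frac{|V'-V|^2}{2\eta}\Big\}.
\]
Taking $V'=W$ shows that this is at least $R(W)$. If equality holds, the supremum is attained at the interior point $W$. Then $\nabla R(W)=(W-V)/\eta$, that is, $V=W^+$. Conversely, at $V=W^+$ the objective equals
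\[
\sup_{V'\in U}\Big\{R(V')-\ip{\nabla R(W)}{V'-W}-\frac{|V'-W|^2}{2\eta}\Big\}.
\]
This is at most $R(W)$, because $\nabla R$ is $(1/\eta)$-Lipschitz on the convex set $U$. The last assertion of the theorem is the first-order condition for $R(V)+|V-W|^2/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nogo}]
Write $E=\frac12(f-y)^2$ and choose orthonormal $\theta,v\in\R^P$. By Lemma~\ref{lem:symbol}(c), the $P$ first partial derivatives of $F$ together with $\partial_\theta\partial_vF$ are independent. Choose $P+1$ inputs at which their evaluation matrix is invertible. Let
\[
a_0=\sum_k\partial_\theta F(x^{\{k\}})\,\partial_vF(x^{\{k\}}).
\]
The pair $\big(\nabla R(\WO),\,\partial_\theta\partial_vR(\WO)-a_0\big)$ is then an invertible linear function of the residuals $f_{\WO}(x^{\{k\}})-y^{\{k\}}$. For fixed $\delta>0$, we may thus choose labels with
\[
\nabla R_\pm(\WO)=-\delta\big(\theta+\eta(a_0\pm\delta)v\big),\qquad \partial_\theta\partial_vR_\pm(\WO)=a_0\pm2\delta .
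\]
These labels stay bounded as $\eta\to0$. For small $\delta$ they are as close as we wish to the current outputs.

The steps are $\Delta_\pm=\eta\delta\theta+\eta^2\delta(a_0\pm\delta)v$, so $\Delta_+-\Delta_-=2\eta^2\delta^2v$. For $\Delta$ on the segment between them, Taylor's theorem gives
\[
\partial_vR_\pm(\WO+\Delta)=-\eta\delta(a_0\pm\delta)+\eta\delta(a_0\pm2\delta)+O(\eta^2)=\pm\eta\delta^2+O(\eta^2).
\]
For small $\eta$, integrating along the segment proves the two inequalities. If both steps were minimisers, the first inequality would force $\Lambda(\Delta_+)<\Lambda(\Delta_-)$ and the second would force the reverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plain}]
We find a symmetric cost on pairs of weights for which the explicit step is optimal, and then realise that cost by a norm.

\emph{The cost.} For $c$ near $\overline U$ and small $|\eta|$, the equation $W=c+\frac\eta2\nabla R(W)$ has a unique solution in a fixed, slightly larger ball on which $\nabla R\ne0$, by contraction. The solution is smooth in $(c,\eta)$, and $c$ is the midpoint of $W$ and $W^+$. Define smooth functions of $(c,\eta)$ by
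\[
e=-\frac{\nabla R(W)}{|\nabla R(W)|},\qquad e^+=-\frac{\nabla R(W^+)}{|\nabla R(W)|},\qquad r=\eta|\nabla R(W)| .
\]
A prime will denote the Jacobian in $c$. Consider the following linear system for $(u,s)\in\R^P\times\R$:
\begin{equation}\label{eq:system}
e+u-\tfrac r2(e')^{\rm T}u=s\,e^+,\qquad \ip eu=0 .
\end{equation}
At $\eta=0$ we have $r=0$ and $e^+=e$, so the system is non-singular, with solution $(0,1)$. For small $\eta$ it therefore has a smooth solution, with $u=O(\eta)$ and $s=1+O(\eta)$ in $C^2$ on a fixed neighbourhood of $\overline U$. For $V,W\in U$ put $\Delta=V-W$ and $c=(V+W)/2$, and define
\[
Q(W,V)=|\Delta|^2+2\ip\Delta{e(c)}\ip\Delta{u(c)} .
\]

\emph{Optimality.} At $V=W^+$ we have $\Delta=re$ and $\ip\Delta u=0$. Differentiating $\ip eu=0$ gives $(u')^{\rm T}e=-(e')^{\rm T}u$. By \eqref{eq:system},
\[
\nabla_VQ=2re+2r\big(u+\tfrac r2(u')^{\rm T}e\big)=2rs\,e^+=-2\eta s\,\nabla R(W^+).
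\]
Set $\lambda_W=1/(2\eta s)$, with $s$ evaluated at $(W+W^+)/2$. Then $W^+$ is a critical point of $\lambda_WQ(W,\cdot)+R$. Since $\nabla_V^2Q=2I+O(\eta)$ and $\nabla^2R$ is bounded on $U$, this function is strictly convex on $U$ for small $\eta$. Hence $W^+$ is its unique minimiser.

\emph{The norm.} Let $A(\theta,c)=1+2\phi(c)\ip\theta{e(c)}\ip\theta{u(c)}$, where $\phi$ is a fixed smooth cutoff that equals $1$ on $\overline U$ and is supported in the neighbourhood above. For the map $S$ of Theorem~\ref{th:main}(b), take
\[
a(\theta,c,q)=\sqrt{\frac{A\,(1+\kappa q)}{1+\kappa qA}} .
\]
This is even in $\theta$, and $\|a-1\|_{C^2}=O(\eta)$ on $\cM_\beta$. Lemma~\ref{lem:renorm} gives a norm $\|\cdot\|_\eta=\|\cdot\|_a$ within a factor $1\pm C\eta$ of $\|\cdot\|_\cB$. For pairs in $U$ we have $Q=qA$, so \eqref{eq:secant} yields $\|f_V-f_W\|_\eta^2=Q/(1+\kappa Q)$. The regularisation term in the theorem is therefore exactly $\lambda_WQ(W,V)$.
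\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Clearly (iii) implies (ii). If (ii) holds, differentiating along $u=tg$ at $t=1$ gives $\pi(g)=h'(\|g\|)\,\|g\|>0$, which is (i).

Assume (i), and let $\varphi_0$ be a feature map for $\cH_0$. As $\pi$ is a finite combination of point evaluations, it also acts on vector-valued functions. Define
\[
\varphi(x)=\varphi_0(x)-\frac{g(x)}{\pi(g)}\,\pi(\varphi_0),\qquad
K(x,x')=\ip{\varphi(x)}{\varphi(x')}+\frac{g(x)g(x')}{\eta\,\pi(g)} .
\]
The kernel $K$ is positive semi-definite. Its RKHS contains $g$ and every function $\ip v{\varphi(\cdot)}$, and hence contains $\cH_0$.

Since $\pi(\varphi)=0$, applying $\pi$ to the second argument of $K$ gives $g/\eta$. By the reproducing property, $\ip gu_K=\eta\,\pi(u)$ for all $u$ in the RKHS. Thus the derivative of $\frac1{2\eta}\|u\|_K^2+R(f_W+u)$ vanishes at $u=g$. This function is strictly convex, so $g$ is its unique minimiser.
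\end{proof}

\end{document}
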